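\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{A Simpler Proof of Consistency and Robustness\\ for Learning-Augmented LRU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache that relies on learned predictions should be optimal when they are right and safe when they are wrong. Chen et al.~\cite{laru} introduced learning-augmented LRU (\textsc{LARU}) for this purpose and showed that it is \emph{$1$-consistent} and \emph{$O(k)$-robust} for a cache of size $k$. Their analysis counts prediction-driven evictions and \textsc{LRU} evictions separately. The second count rests on a claim about the state that the cache eventually reaches.

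We give a proof that needs no second count. One pigeonhole observation yields both guarantees, and robustness reduces to one chain of inequalities, with the explicit ratio $2k$.
\end{abstract}

\section{Introduction}

GPU inference systems commonly manage their caches with \textsc{LRU}. Predictions of future requests can save many misses, but a policy that always obeys them has no worst-case guarantee. Learning-augmented algorithms~\cite{lv} therefore aim for both \emph{consistency}, a good ratio under perfect predictions, and \emph{robustness}, a bounded ratio under arbitrary ones. \textsc{LARU}~\cite{laru} obtains both with a light mechanism: it evicts by prediction, and it falls back to \textsc{LRU} whenever an item evicted by prediction returns within the same phase.

\paragraph{The existing analysis and its limitations.}
The only earlier proof that we know for \textsc{LARU} is that of \cite[Theorem~1]{laru}. Besides two classical facts about the offline optimum, it uses three claims about a phase:
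\begin{enumerate}
\item[(a)] Under perfect predictions, no evicted item returns within the phase.
\item[(b)] At most $k$ evictions are prediction-driven.
\item[(c)] Once $k$ \textsc{LRU} evictions have occurred, the cache consists of the $k$ most recent items, and the rest of the phase has no misses.
\end{enumerate}
That proof is brief, but it leaves work to the reader. The reason given for (b) does not cover items evicted by \textsc{LRU}, whose return can cause further prediction-driven evictions. Claim (c) is stated without proof. It does not follow from the familiar property of pure \textsc{LRU}, because the interleaved prediction-driven evictions may remove even the most recent item.

\subsection{Our contributions}

We prove the same theorem, for the same algorithm, from the same two classical facts.
\begin{itemize}
\item \textbf{Claim (c) is eliminated.} We classify misses by whether the item has already been requested in the phase. \textsc{LRU} evictions then need no count of their own, and we never determine the contents of the cache.
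\item \textbf{One observation does the remaining work.} At every eviction, some cached item is not requested anywhere in the phase. Read forward in time, this gives consistency. Read backward, it gives robustness.
\item \textbf{The bound is explicit.} The ratio is at most $2k$, with no additive term.
\end{itemize}
The whole argument is Lemma~\ref{lem:idle} and the proof of Theorem~\ref{thm:main}. The appendices contain only background and an optional sharpening.

\section{Preliminaries}

A cache holds at most $k$ items and starts empty. A request to an uncached item is a \emph{miss}. The item is then loaded, after one eviction if the cache is full. We write $\ALG$ for the number of misses of an algorithm on a request sequence, and $\OPT$ for the offline minimum.

Predictions are \emph{perfect} if the values consulted at each eviction are the true next-request times, with $\infty$ for an item that never returns. An algorithm is \emph{$1$-consistent} if $\ALG=\OPT$ whenever the predictions are perfect. It is \emph{$\rho$-robust} if $\ALG\le\rho\cdot\OPT$ for all sequences and all predictions.

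As usual, the sequence is cut greedily into \emph{phases}, each as long as possible subject to containing at most $k$ distinct items. The phase test of \cite{laru} must be understood in this standard sense (see Appendix~\ref{app:phase}). Like \cite{laru}, we use the following two facts.
\begin{enumerate}
\item[(F1)] \emph{Belady's rule is optimal}~\cite{belady,mattson}. Always evicting a cached item whose next request is furthest away, with ties broken arbitrarily, incurs exactly $\OPT$ misses. Appendix~\ref{app:belady} recalls a proof.
\item[(F2)] \emph{A sequence with $N$ phases has $\OPT\ge N$}~\cite{st,be}. Indeed, the very first request misses. After the first request of any phase but the last, its item is cached, and $k$ other items are requested up to and including the first request of the next phase. Each of these $N-1$ disjoint intervals forces another miss.
\end{enumerate}

\section{The \textsc{LARU} algorithm and its analysis}

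\paragraph{An idle item at every eviction.}
The following observation holds for every caching algorithm.

\begin{lemma}\label{lem:idle}
At a miss with a full cache, the least recently used cached item has no earlier request in the current phase, and a cached item whose next request is furthest away has no later request in it.
\end{lemma}
\begin{proof}
The phase requests at most $k$ items and one of them is missing, so some cached item $w$ is not requested anywhere in the phase. The least recently used item was last requested no later than $w$, and the furthest item is next requested no earlier than $w$.
\end{proof}

\begin{algorithm}[h]
\caption{\textsc{LARU}~\cite{laru}, serving a request to $x$}
\label{alg:laru}
\begin{algorithmic}[1]
\IF{this request begins a phase}
  \STATE $\lambda\gets 1$
\ENDIF
\IF{$x$ is uncached and the cache is full}
  \IF{a predictive eviction has removed $x$ during this phase}
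    \STATE \emph{Fallback:} evict the least recently used item and set $\lambda\gets\lambda/2$
  \ELSE
    \STATE \emph{Predictive eviction:} among the $\max(\lfloor\lambda k\rfloor,1)$ least recently used items, evict one whose predicted next request is furthest away
  \ENDIF
\ENDIF
\STATE Load $x$ if it is uncached
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm description.}
Algorithm~\ref{alg:laru} restates \textsc{LARU} and names its two kinds of eviction. The synchronous and asynchronous modes of \cite{laru} differ only in when the predictions are refreshed. The proof does not depend on this, so it covers both.

\begin{theorem}\label{thm:main}
\textsc{LARU} is $1$-consistent and $2k$-robust.
\end{theorem}
\begin{proof}
\emph{Consistency.} Until the first fallback we have $\lambda=1$, so under perfect predictions \textsc{LARU} follows Belady's rule. By Lemma~\ref{lem:idle}, no item evicted in this way returns within the phase. Hence the first fallback never comes, and $\ALG=\OPT$ by (F1).

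\emph{Robustness.} Fix a phase. Call a miss \emph{repeated} if its item was requested earlier in the phase, and \emph{fresh} otherwise. A repeated miss on $x$ undoes an eviction of $x$ made after such an earlier request. By Lemma~\ref{lem:idle}, that eviction was not a fallback. So each repeated miss undoes a predictive eviction of its own, and therefore triggers a fallback. Only fresh misses are left to trigger predictive evictions. Thus
\[
\#\{\text{repeated misses}\}\;\le\;\#\{\text{predictive evictions}\}\;\le\;\#\{\text{fresh misses}\}\;\le\;k.
\]
The phase has at most $2k$ misses, and $\ALG\le 2kN\le 2k\cdot\OPT$ by (F2).
\end{proof}

The robustness argument never asks which item a predictive eviction selects. It therefore holds for any predictor, any candidate set and any rule for updating $\lambda$. The particular rule of halving $\lambda$ improves the ratio to $k+\log_2k+4$, as we show in Appendix~\ref{app:halving}.

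\section{Related Work}

\paragraph{Sources of the argument.}
The algorithm, its $1$-consistency and $O(k)$-robustness, and the bound of $k$ predictive evictions per phase are due to Chen et al.~\cite{laru}. Each half of Lemma~\ref{lem:idle} is familiar. The backward half is the textbook reason that \textsc{LRU} is a marking algorithm~\cite{be}. The forward half underlies Lemma~1 and the consistency proof of \cite{laru}, and a related property motivates \textsc{Guard}~\cite{guard}. Tracing a miss to the eviction that caused it is also an established idea. It appears in the eviction chains of Lykouris and Vassilvitskii~\cite{lv} and in the count of reloaded pages in \cite[Lemma~4.4]{guard}. What we add is that, for \textsc{LARU}, this charge and the bound on predictive evictions come from the same observation and together account for every miss.

\paragraph{Other learning-augmented algorithms.}
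Wei~\cite{wei} combines a prediction-following policy with \textsc{LRU} to obtain $2$-consistency and $2k$-robustness. With randomization, $1$-consistency has been achieved together with robustness $O(\log k)$~\cite{se,guard}, then $H_k+O(1)$~\cite{rpb}, and most recently exactly $H_k$~\cite{spdd}, where $H_k$ is the $k$th harmonic number. These results concern other algorithms and do not give a guarantee for \textsc{LARU}.

\section{Conclusion}

Both guarantees of \textsc{LARU} come from a cached item that the current phase never requests. Because of this item, a correct prediction never evicts anything that the phase will still request, and a fallback never evicts anything that the phase has already requested. The first fact makes \textsc{LARU} optimal under perfect predictions. The second limits it to $2k$ misses per phase under any predictions.

\appendix

\section{The Phase Boundary}\label{app:phase}

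The pseudocode of \cite{laru} opens a new phase when the current one has seen $k$ distinct items. It leaves implicit that the arriving item must differ from all $k$ of them. The lower bound on $\OPT$ used in \cite{laru} needs this condition, and so does the theorem itself.

To see this, suppose that a phase ended immediately after its $k$th distinct item. Let $k\ge2$, and let $W$ be a list of $k-2$ distinct items other than $a,b,z$. Request the block $(W,z,a)$, and then alternate the blocks $(W,a,b)$ and $(W,b,a)$. Each block would be a phase. Let the predictions always place $a$ and $b$ after all other items. Then every block after the first ends with a miss that exchanges $a$ and $b$, and no fallback ever occurs. The optimum evicts $z$ and pays $k+1$ in total, so the ratio would be unbounded.

\section{Optimality of Belady's Rule}\label{app:belady}

For completeness, we recall the standard exchange argument for (F1). Let $f_t(C)$ be the least number of misses on requests $t,\dots,n$, starting from the full cache $C$. Let $\nu_t(y)$ be the first time at or after $t$ at which $y$ is requested, or $\infty$ if there is none. We claim that, for every set $A$ of $k-1$ items and distinct $y,z\notin A$,
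\[
f_t(A\cup\{y\})\le f_t(A\cup\{z\})+\mathbf 1[\nu_t(z)<\nu_t(y)].
\]
Use backward induction on $t$, starting from $f_{n+1}=0$. Let the right cache serve request $t$ optimally.
\begin{itemize}
\item If the request is $z$, the indicator is $1$. The left cache pays $1$ and evicts $y$, and the caches agree.
\item If the request is $y$, only the right cache pays. The caches then differ in at most one item, so by induction the left one pays at most $1$ more from then on.
\item Otherwise both hit or both miss. If the right cache evicts $z$, the left one evicts $y$ and they agree. If not, the left one copies the right, and induction applies with the same $y$, $z$ and indicator.
\end{itemize}
At a miss, evicting a furthest item $z$ in place of another item $y$ produces such a pair of caches with indicator $0$. So evicting $z$ is always an optimal move.

\section{The Effect of Halving the Confidence}\label{app:halving}

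This appendix is not used in Theorem~\ref{thm:main}. It shows that the division into fresh and repeated misses also gives the optimal leading constant, since no deterministic algorithm has robustness below $k$~\cite{st}. Comparing consecutive phases is an idea of Fiat et al.~\cite{fiat}, and a similar containment of the cache in two phases appears in \cite[Lemma~3.2]{spdd}.

\begin{theorem}
For $k\ge2$, \textsc{LARU} is $(k+\lfloor\log_2k\rfloor+4)$-robust.
\end{theorem}
\begin{proof}
Let $h=\lfloor\log_2k\rfloor$, let $P_i$ be the set of items requested in phase $i$, and put $c_i=|P_i\setminus P_{i-1}|$ for $i\ge2$. Phases $i-1$ and $i$ together request $k+c_i$ items, so they cost the optimum at least $c_i$. Hence $\sum_i c_i\le2\,\OPT$.

Phase $1$ has no evictions. Call a fallback in phase $i\ge2$ \emph{recent} if it evicts an item of $P_{i-1}$, and \emph{old} otherwise. By Lemma~\ref{lem:idle}, an old fallback evicts an item $z$ last requested in some phase $j\le i-2$. Then $z\in P_j\setminus P_{j+1}$, a set of size $c_{j+1}$ because $|P_j|=|P_{j+1}|=k$. Each pair $(z,j)$ occurs at most once, so there are at most $\sum_i c_i$ old fallbacks in total.

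Suppose that phase $i$ has an $h$th recent fallback, and let $C$ be the cache just after that request is served. The evicted item was least recently used and belonged to $P_{i-1}$, so $C\subseteq P_{i-1}\cup P_i$ and $|P_i\setminus C|\le c_i$. For the rest of the phase $\lambda k<2$, so every eviction removes the least recently used item. By Lemma~\ref{lem:idle}, no repeated miss undoes such an eviction. The remaining repeated misses are therefore on distinct items of $P_i\setminus C$.

Every repeated miss triggers a fallback. Hence, whether or not an $h$th recent fallback occurs, phase $i$ has at most $h+c_i$ repeated misses besides those that trigger old fallbacks. Adding at most $k$ fresh misses per phase and using (F2), we obtain
\[
\ALG\le(k+h)N+2\sum_i c_i\le(k+h+4)\,\OPT.\qedhere
\]
\end{proof}

\end{document}
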